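# A short proof of the characterization of the combinatorial code of a Dale network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Milićević and Itskov on threshold-linear networks obeying Dale's law. When all principal submatrices of $I-W$ are nonsingular, the theorem describes the combinatorial code of the synaptic matrix $W$ by a graph condition and a spectral condition. Our proof replaces the fixed point equations by one linear inequality for each uninhibited excitatory neuron, and reads both conditions from these inequalities. It needs neither network reductions nor $M$-matrix theory. The same inequalities show that the combinatorial code of every Dale network is a sublattice. In particular, not every intersection-complete code is the combinatorial code of a Dale network, which answers a question of Milićević and Itskov.

*Key words.* Dale's law, threshold-linear networks, combinatorial neural codes

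*MSC codes.* 92B20, 15B48

## 1 Introduction

We consider threshold-linear networks in which each neuron either excites all its targets or inhibits all of them. This sign constraint is known as Dale's law. The combinatorial code of such a network lists the sets of excitatory neurons that can be active at an equilibrium under some nonnegative input.

The active sets of stable equilibria were characterized by Hahnloser, Seung and Slotine [6] for symmetric networks, and by Curto, Degeratu and Itskov [4] without symmetry. In those works the input may have either sign. Milićević and Itskov [7] treated Dale networks with nonnegative inputs, counting both stable and unstable equilibria. Under a nonsingularity assumption, their main theorem [7, Theorem 3.4] characterizes the codewords by a graph condition and a spectral condition.

Their proof, the only earlier one known to us, begins with two reduction theorems. One replaces the inhibitory population by a single neuron, and the other deletes the excitatory-to-inhibitory synapses. Each requires transferring fixed points between two networks in both directions. The reduced network is then analyzed using a perturbation lemma, a lemma on rectangular matrices, and the characterization of nonsingular $M$-matrices by semipositivity [1].

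Here we determine the attainable excitatory firing rates first, and pass to their supports afterwards. These rates form an explicit polyhedral cone (Lemma 5.1), with one inequality for each excitatory neuron that receives no inhibition. The inequalities at silent neurons give the graph condition, and those at active neurons give the spectral condition. The network is never modified. The only outside fact needed is that $\sum_k A^k$ converges when $A$ has spectral radius less than one.

The individual devices are not new. Fitting the input to a prescribed rate vector appears in [4, proof of Theorem 1.2]. Making the inhibitory rates large is used repeatedly in [7]. The monotone iteration and geometric series in Section 5.2 are classical tools for nonnegative matrices; see [5, Chapter 9] and [2, Section 3.1]. The simplification comes from applying the first two devices once, to the whole network, before a support is chosen.

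Section 2 fixes the notation. Section 3 states the theorem and its consequences, which are discussed in Section 4 and proved in Section 5.

## 2 Preliminaries: Dale networks and their codes

We use the definitions of [7]. The neurons $[n]=\{1,\dots,n\}$ are partitioned into an excitatory set $\mathcal E$ and an inhibitory set $\mathcal I$. A *Dale matrix* is a real $n\times n$ matrix $W$ with zero diagonal such that
$$W_{ij}\ge 0\ \text{ for } j\in\mathcal E,\qquad W_{ij}\le 0\ \text{ for } j\in\mathcal I .$$
Given an input $b$, the firing rates evolve by
$$\dot x=-x+[Wx+b]_+ , \tag{1}$$
where $[\,\cdot\,]_+=\max(0,\cdot)$ acts on each coordinate. The fixed points are thus the solutions of $x=[Wx+b]_+$. Inequalities between vectors or matrices are entrywise.

Write $\operatorname{supp}_+x=\{i\in\mathcal E : x_i>0\}$. The *combinatorial code* of $W$ is
$$\mathcal C(W)=\{\operatorname{supp}_+x : x \text{ is a fixed point of (1) for some } b\in\mathbb R^n_{\ge0}\}.$$
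Allowing only asymptotically stable fixed points gives the *stable code* $\mathcal{SC}(W)$.

The *excitatory connectivity graph* $G_{\mathcal E}$ has vertex set $\mathcal E$ and an arc $j\to i$ whenever $W_{ij}>0$. The *uninhibited set* is
$$\mathcal E_{\mathcal U}=\{i\in\mathcal E : W_{ij}=0\text{ for all } j\in\mathcal I\},$$
and
$$\operatorname{code}(G_{\mathcal E},\mathcal E_{\mathcal U})=\{\sigma\subset\mathcal E : \text{no arc goes from }\sigma\text{ to }\mathcal E_{\mathcal U}\setminus\sigma\}.$$

We write $x_\alpha$ for the restriction of $x$ to $\alpha$, and $W_{\alpha\beta}$ for the submatrix with rows $\alpha$ and columns $\beta$, with $W_\alpha=W_{\alpha\alpha}$. The spectral radius is denoted by $\rho$, and is taken to be $0$ for the empty matrix.

## 3 The main results

The following hypothesis is in force throughout [7]. We impose it only where it is stated.

**Ground Assumption.** The matrix $I-W_\alpha$ is nonsingular for every nonempty $\alpha\subset[n]$.

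### 3.1 Characterization of the code

**Theorem 3.1** (Milićević and Itskov [7, Theorem 3.4]). *Let $W$ be a Dale matrix satisfying the Ground Assumption. A set $\sigma\subset\mathcal E$ belongs to $\mathcal C(W)$ if and only if it satisfies both*

*(i) the spectral condition $\rho(W_{\mathcal E_{\mathcal U}\cap\sigma})<1$, and*

*(ii) the graph condition $\sigma\in\operatorname{code}(G_{\mathcal E},\mathcal E_{\mathcal U})$.*

Our proof uses the Ground Assumption only for the set $\mathcal E_{\mathcal U}\cap\sigma$, and only to show that (i) is necessary. It cannot be dropped there. Two excitatory neurons joined in both directions with weight $1$ have the fixed point $(1,1)$ at $b=0$, although the spectral radius is $1$.

### 3.2 Consequences for the structure of the code

The two reduction theorems [7, Theorems 3.1 and 3.2] play no part in our proof. Both are special cases of the next statement, which does not need the Ground Assumption.

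**Proposition 3.2.** *For any Dale matrix $W$, the code $\mathcal C(W)$ is determined by the sets $\mathcal E$ and $\mathcal E_{\mathcal U}$ and the weights $W_{ij}$ with $i\in\mathcal E_{\mathcal U}$, $j\in\mathcal E$.*

A code is *intersection-complete* if it is closed under pairwise intersections, and a *sublattice* if it is also closed under pairwise unions. In [7], $\mathcal C(W)$ is shown to be intersection-complete under the Ground Assumption, and to be a sublattice when the Frobenius norm satisfies $\|W\|_F<1$. Neither restriction is needed.

**Theorem 3.3.** *For any Dale matrix $W$, the code $\mathcal C(W)$ is a sublattice of $2^{\mathcal E}$.*

Every intersection-complete code is open convex, meaning that it is the code of intersection patterns of open convex sets in a Euclidean space [3]. Theorem 3.3 therefore recovers the convexity result [7, Theorem 3.9].

For completeness we also derive the weak coupling result [7, Theorem 3.5].

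**Corollary 3.4.** *Let $W$ be a Dale matrix with $\|W\|_F<1$. For each $b\ge0$, the system (1) has exactly one fixed point, and it is globally exponentially stable. Moreover,*
$$\mathcal C(W)=\mathcal{SC}(W)=\operatorname{code}(G_{\mathcal E},\mathcal E_{\mathcal U}).$$

## 4 Discussion

The graph condition and the spectral condition are two parts of a single system of linear inequalities. This also explains closure under unions, which is not apparent from the conditions themselves: the sum of two solutions is a solution.

Milićević and Itskov [7, Section 4] suggested that the spectral condition might destroy closure under unions, and asked whether every intersection-complete code can be realized by a Dale network. By Theorem 3.3, closure under unions always holds, and the answer is no. For instance, $\{\varnothing,\{1\},\{2\},\{1,2,3\}\}$ is intersection-complete but omits $\{1,2\}$, so it is not $\mathcal C(W)$ for any Dale matrix $W$.

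The fixed points we construct need not be stable, and we do not characterize $\mathcal{SC}(W)$ outside the weak coupling regime.

## 5 Proofs

The proof of Theorem 3.1 consists of Sections 5.1 and 5.2.

### 5.1 The attainable firing rates

**Lemma 5.1.** *Let $W$ be any Dale matrix and let $y\in\mathbb R^{\mathcal E}_{\ge0}$. There is an input $b\ge0$ for which (1) has a fixed point $x$ with $x_{\mathcal E}=y$ if and only if*
$$\sum_{j\in\mathcal E}W_{ij}y_j\le y_i\qquad\text{for all } i\in\mathcal E_{\mathcal U}. \tag{2}$$

*Proof.* If $x=[Wx+b]_+$ and $b\ge0$, then $x\ge Wx+b\ge Wx$. The rows of this inequality indexed by $\mathcal E_{\mathcal U}$ are (2).

Conversely, assume (2). Extend $y$ to $x\in\mathbb R^n_{\ge0}$ by giving every inhibitory neuron the same rate $r>0$, and put $b=x-Wx$. Then $[Wx+b]_+=x$, so we only need $b\ge0$. For $i\in\mathcal E_{\mathcal U}$, the inequality $b_i\ge0$ is (2). For any other $i$, the entry $b_i$ is an affine function of $r$ with slope
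$$\sum_{j\in\mathcal I}(\delta_{ij}-W_{ij}).$$
All terms are nonnegative. At least one is positive, because $i$ either is inhibitory or receives inhibition. Hence $b\ge0$ for large $r$. ∎

### 5.2 Proof of Theorem 3.1

By Lemma 5.1, $\sigma\in\mathcal C(W)$ exactly when (2) has a solution $y\ge0$ with support $\sigma$. Put $\alpha=\sigma\cap\mathcal E_{\mathcal U}$, $\beta=\sigma\setminus\mathcal E_{\mathcal U}$ and $A=W_\alpha\ge0$.

*Silent neurons.* For $i\in\mathcal E_{\mathcal U}\setminus\sigma$, inequality (2) reads $\sum_{j\in\sigma}W_{ij}y_j\le0$. Here $W_{ij}\ge0$ and $y_j>0$, so it holds if and only if $W_{ij}=0$ for all $j\in\sigma$. Together these inequalities are equivalent to (ii), whatever the positive values $y_j$.

*Active neurons.* The remaining inequalities in (2) are
$$Ay_\alpha+W_{\alpha\beta}\,y_\beta\le y_\alpha . \tag{3}$$
We show that they have a solution with all entries positive if and only if $\rho(A)<1$. Both statements hold when $\alpha=\varnothing$, so let $\alpha\ne\varnothing$.

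Suppose $\rho(A)<1$, and let $\mathbf 1$ denote an all-ones vector. Take $y_\alpha=\sum_{k\ge0}A^k\mathbf 1\ge\mathbf 1$ and $y_\beta=\varepsilon\mathbf 1$. Since $y_\alpha-Ay_\alpha=\mathbf 1$, inequality (3) holds for small $\varepsilon>0$.

Conversely, suppose (3) has a positive solution, and put $v=y_\alpha$. Then $Av\le v$, and therefore
$$v\ge Av\ge A^2v\ge\cdots\ge0 .$$
The limit $z$ of this sequence satisfies $Az=z$, so $z=0$ by the Ground Assumption. Since $0\le (A^k)_{ij}\le (A^kv)_i/v_j$, it follows that $A^k\to0$. Thus $\lambda^k\to0$ for every eigenvalue $\lambda$ of $A$, that is, $\rho(A)<1$. ∎

### 5.3 Proofs of the consequences

*Proof of Proposition 3.2.* By Lemma 5.1, the codewords are the supports of the nonnegative solutions of (2). That system involves only the listed data. ∎

*Proof of Theorem 3.3.* Given $\sigma,\sigma'\in\mathcal C(W)$, choose nonnegative solutions $y,y'$ of (2) with these supports. Then $y+y'$ is a solution with support $\sigma\cup\sigma'$. The entrywise minimum $m=\min(y,y')$ has support $\sigma\cap\sigma'$. It is also a solution: the weights in (2) are nonnegative, so for $i\in\mathcal E_{\mathcal U}$ the sum $\sum_{j\in\mathcal E}W_{ij}m_j$ is at most both $y_i$ and $y_i'$. By Lemma 5.1, both supports are codewords. ∎

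*Proof of Corollary 3.4.* Put $q=\|W\|_F<1$. Every principal submatrix satisfies $\rho(W_\alpha)\le\|W_\alpha\|_F\le q$. Hence the Ground Assumption and condition (i) hold automatically, and Theorem 3.1 gives $\mathcal C(W)=\operatorname{code}(G_{\mathcal E},\mathcal E_{\mathcal U})$.

The stability assertion, which [7] takes from Nozari and Cortés [8], follows from the standard contraction argument. The map $F(x)=[Wx+b]_+$ is $q$-Lipschitz in the Euclidean norm, so it has a unique fixed point $x^*$. Along any solution of (1),
$$\frac12\frac{d}{dt}\|x-x^*\|^2=-\|x-x^*\|^2+\langle x-x^*,F(x)-F(x^*)\rangle\le-(1-q)\|x-x^*\|^2 .$$
So $x^*$ is globally exponentially stable, and $\mathcal{SC}(W)=\mathcal C(W)$. ∎
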